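# Excess Mass Determines the Accuracy of Online Mode Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode locates the most typical values of a distribution, and it often has to be estimated from a stream of samples that cannot be stored. We determine how much accuracy is lost by discarding the samples, for every bounded unimodal density in any fixed dimension, up to polylogarithmic factors in the sample size $n$. No smoothness is assumed. Call a level $s$ a barrier if $n\,(\int(f-s)_+)^2\le \mathbb P\{f(X)\ge s\}$. We give a one-pass algorithm with logarithmic memory that climbs the density up to its first barrier. We prove that no algorithm with polylogarithmic memory and passes can localize the mode further. On the line, and for densities with round level sets, we obtain the tradeoff for every memory size. As a consequence, online estimation is as accurate as offline estimation at every log-concave density. In general it requires up to the square of the offline sample size, and this is sharp.

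## I. Introduction

The mean is easy to compute from a stream, since a running average reproduces the average of the stored sample. The mode is often the more useful summary, for instance when a small concentrated population sits on a diffuse background. It is also harder to track, because one must know where to look before one knows which samples matter.

In this work we ask how accurately the mode can be estimated with a small memory, and when it helps to store the samples.

We begin with methods that keep the whole sample. In [2], [3], the mode is estimated by maximizing a kernel estimate. In [4], [5], it is trapped in nested intervals or convex sets. Minimax and adaptive rates for smooth peaks are given in [6], [7]. In [8], a multiscale histogram is shown to attain the minimax rate $n^{-1/(2\beta+d)}$ at peaks of unknown order $\beta$. A recent estimator in this line is given in [9].

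A second group of works studies the cost of limited memory. Lower bounds for high-dimensional problems are proved in [11]–[13]. In [14], [15], the memory needed to detect one frequent symbol in an otherwise uniform stream is determined. This is called the needle problem.

The nearest works to ours are the recursive mode estimators of Tsybakov [10] and of Kamanchi, Diddigi, Prabuchandran and Bhatnagar [1]. In [10], optimal asymptotic rates are obtained for known smoothness and a nondegenerate Hessian. In [1], stochastic gradient ascent is analyzed for a smoothed and regularized density, and finite sample bounds and rates are left open. Neither work gives a lower bound specific to online estimation. Our results go beyond these as follows.

- We give one algorithm, with logarithmic memory and no bandwidth, that has a finite sample guarantee at every bounded unimodal density. The density may have jumps, flat regions and arbitrarily thin level sets (Theorem 2).
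- We show that this guarantee is optimal up to polylogarithmic factors in $n$. This holds even against multi-pass algorithms that know the volumes of all level sets (Theorem 4).
- We determine the tradeoff for every memory size when the level sets are round. This includes all unimodal densities in dimension one (Theorems 3 and 5).
- We show that storing the samples gains only a polylogarithmic factor for log-concave densities, but can reduce the sample size to its square root in general. For Lipschitz unimodal densities, the optimal online rate for $\max f-f(\hat x)$ is $n^{-1/(2d+2)}$, whereas $n^{-1/(d+2)}$ is attainable offline (Corollary 1 and Section V).

Several ideas are borrowed. Excess mass was introduced in [16], [17]. Describing rates by a modulus follows [6], and a similar quadratic gap arises under local privacy [18]. Comparison over all rearrangements of an instance follows [19]. Our lower bound is a reduction from the needle theorem of [15].

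## II. Background and Preliminaries

The dimension $d$ is fixed. The letters $C,c$ denote positive constants that depend only on $d$, and also on $\kappa$ when round densities are considered. We write $|A|$ for volume and $P(A)=\int_A f$. The samples $X_1,\dots,X_n$ are independent with density $f$.

### A. Excess Mass and Barriers

**Definition 1.** Fix $F\ge1$. Let $\mathcal U$ be the class of densities $f\le F$ that vanish outside $[0,1]^d$ and whose level sets $K_s=\{f\ge s\}$, $s>0$, are convex. Put $K_0=[0,1]^d$. The *profile*, the *excess mass* and the *loss* are
$$V(s)=|K_s|,\qquad E(s)=\int (f-s)_+=\int_s^\infty V(u)\,du,\qquad \ell_f(x)=V(f(x)).$$
We call $f$ *$\kappa$-round* if $(\operatorname{diam}_\infty K_s)^d\le\kappa V(s)$ whenever $V(s)>0$.

Thus $\ell_f(x)$ is the volume of the points that are at least as good as $x$. For round densities it bounds the $d$-th power of the distance to a mode, up to the factor $\kappa$. When $d=1$, every $f\in\mathcal U$ is $1$-round.

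**Definition 2.** A *$k$-pass algorithm with $m$ bits* reads $X_1,\dots,X_n$ in order $k$ times and keeps a state in $\{0,1\}^m$. Each new state is a measurable function of the old state, the current sample, the time and a random seed. The output $\hat x$ is a function of the final state and the seed.

**Definition 3.** For $s\ge0$ and $m\ge1$, with $0/0=0$, let
$$J_m(s)=\sup_{A\subset[0,1]^d,\ |A|\ge V(s)/m}\frac{(P(A)-s|A|)_+^2}{P(A)},\qquad H(s)=\int\frac{(f-s)_+^2}{f},$$
$$\omega(n,m)=\sup\{V(s):nJ_m(s)\le1\},\qquad \omega_{\rm off}(n)=\sup\{V(s):nH(s)\le1\}.$$

These quantities depend on $f$ only through its profile. The number $J_m(s)$ is the best squared signal-to-noise ratio per sample among sets that are at least $1/m$ as large as $K_s$. For a failure probability $\delta\in(0,1)$ we put
$$L=\lceil\log_2(4nmF/\delta)\rceil,\qquad \phi(e,y)=e^2/(e+y).$$

**Lemma 1.**

1. $J_1(s)=E(s)^2/P(K_s)$, where $P(K_s)=sV(s)+E(s)$.
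2. $J_m\le J_{tm}\le tJ_m$ for $t\ge1$.
3. $E^2\le J_1\le J_m\le H\le E$.
4. If $g:[0,F]\to[0,1]$ has integral $e\ge1/n$, then $ag(a)\ge e/(2L)$ for some $a$.

*Proof.* When positive, the ratio defining $J_m$ equals $\phi(P(A)-s|A|,s|A|)$. The function $\phi$ increases in $e$ and decreases in $y$. Also $P(A)-s|A|\le E(s)$, with equality at $A=K_s$. This gives part 1.

For part 2, pad a set of volume between $V(s)/(tm)$ and $V(s)/m$ with points of $K_s$ until its volume is $V(s)/m$. This does not lower $e$, and it multiplies $y$ by at most $t$. Part 3 follows from $P(K_s)\le1$ and the Cauchy–Schwarz inequality. For part 4, the interval $[0,e/2]$ contributes at most $e/2$ to the integral. Hence $e/2\le\ln(2F/e)\sup_a ag(a)$, and $\ln(2F/e)<L$. ∎

### B. Convex Sets

A *box* is an invertible affine image of $U=[-1,1]^d$. For a box $B$, we write $\lambda B$ for its dilate about its center. Its *corner cells* are the $2^d$ translates of $B$ in the corners of $3B$.

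The *Macbeath region* [20] of a bounded convex set $K$ at $y\in K$, moved to the origin, is the symmetric convex set $M(y)=\{h:y\pm h\in K\}$. The following facts are classical (see [20], [21]).

**Lemma 2.** Let $y,y'\in K$ and $\lambda\in[0,1]$.

1. $M((1-\lambda)y+\lambda y')\supset(1-\lambda)M(y)+\lambda M(y')$.
2. If $y'-y\in\frac12M(y)$, then $\frac12M(y)\subset M(y')\subset\frac32M(y)$.
3. Some $z\in K$ has $|M(z)|\ge2^{-d}|K|$.

*Proof.* Part 1 is convexity. For part 2, let $h=y'-y$, so that $y\pm2h\in K$. Apply part 1 to $y'=\frac12y+\frac12(y+2h)$ and to $y=\frac23y'+\frac13(y-2h)$. Part 3 follows from $\int_K|M(z)|\,dz=2^{-d}|K|^2$. ∎

**Lemma 3.** Let $\Gamma=2\cdot8^d$ and let $K$ be convex.

1. If $K\subset U$ and $|K|\ge t|U|$, then $K$ contains a translate of $ctU$. If $K$ is symmetric, it contains $ctU$.
2. If $K$ contains a box $B$ and $|K|\le R|B|$, then $K\subset 2dR\,B$.
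3. If $K$ meets every corner cell of a box $B$, then $B\subset K$.
4. There is a finite set $\mathcal P$ of rational matrices with determinant $\pm2$ such that, whenever $K$ is symmetric and $U\subset K\not\subset\Gamma U$, some $\Pi\in\mathcal P$ has $3\Pi U\subset K$.
5. There is an integer $N=N(d)$ with the following property. Split $U$ into $N^d$ equal cells and mark a nonempty set of them. Then either (a) some cell lies in every convex set that meets all marked cells, or (b) the marked cells lie in a rational box of volume $|U|/2$.

*Proof.* 1. The volume of $K$ is at most its inradius times its surface area, and its surface area is at most that of $U$. In the symmetric case, average the inscribed cube with its reflection.

2. Take $B=U$. If $y\in K$, then $K$ contains the cone from $y$ over $U\cap\{x_i=0\}$. This cone has volume $2^{d-1}|y_i|/d$, so $|y_i|\le2dR$.

3. Take $B=U$ and choose a point of $K$ in each corner cell. For any vector $u$, the chosen point $y$ with matching signs has $u\cdot y\ge\|u\|_1$. Hence the convex hull of the chosen points contains $U$.

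4. The set $K$ contains a point $h$ with $\|h\|_\infty=|h_i|=\Gamma$ for some $i$. A nearest integer vector $h'$ lies in $h+\frac12U\subset\frac32K$. Let $8\Pi$ be the identity matrix with column $i$ replaced by $h'$. Then $|\det\Pi|=2$ and $8\Pi U\subset\frac52K$.

5. Let $K'$ be the convex hull of the marked cells. Suppose $K'\supset3B$ for some cell $B$. For any points $y_q$ in the marked cells $q$,
$$B+(B-B)=3B\subset K'\subset\operatorname{conv}\{y_q\}+(B-B).$$
Comparing support functions gives (a). Otherwise $K'$ contains no cube that is four cells wide, so $|K'|\le C/N$ by part 1. By John's ellipsoid theorem, $K'$ lies in a box of volume $C/N$. For large $N$ this box can be enlarged to give (b). ∎

We apply these facts to arbitrary boxes through affine maps. In part 5, one valid outcome is fixed for each marking.

### C. The Needle Problem

Under $\mathcal D_0$, a stream consists of $n_0$ independent uniform symbols from $\{1,\dots,N_0\}$. Under $\mathcal D_1$, a needle $\alpha$ is first drawn uniformly. Each symbol then independently equals $\alpha$ with probability $\pi\in(0,1/2]$ and is uniform otherwise.

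**Theorem 1** ([15], Theorem 1.9). There is an absolute constant $c_0>0$ with the following property. If $N_0\ge100n_0$, and a $k$-pass algorithm with $m_0$ bits distinguishes $\mathcal D_0$ from $\mathcal D_1$ with error probabilities summing to at most $0.002$, then $km_0\pi^2n_0\ge c_0$.

## III. Motivation and Algorithm

The recursion of [1] follows the gradient of a smoothed density. On a flat background there is no gradient to follow. We keep instead a level $s$ and a box $B\subset K_s$ that fills a substantial part of $K_s$. Each round looks for a cylinder $B'\times[s,s']$ under the graph of $f$ whose volume $\tau$ is a substantial part of $E(s)$.

There are two obstacles. First, the higher level sets may be thin and of unknown orientation, so there are too many shapes to try. The procedure ZOOM deals with this inside any window on which $f$ is not much below $s$.

Second, the excess may lie next to the boundary of $K_s$. There it is cancelled by the lower density just outside, and the boundary is too complex to store. The procedure FIT deals with this by approximating a Macbeath region at a random anchor point. The volume of such a region can jump as the level varies. We therefore use the intersection of two regions as the window, and tune its volume by moving the point at which one of them is taken.

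A window of volume $v$ needs about $sv/\tau^2$ samples and catches the excess with probability about $v/V(s)$. The expected cost is then about $sV(s)/\tau^2$, whatever $v$ is. We give every dyadic $v$ the same total budget, a device due to Levin [23].

**Measurements.** To measure a set $A$ with budget $T$, we compute the fraction $\hat p$ of the next $T$ samples that fall in $A$. We put $\sigma=\sqrt{L/T}$ and $P^\pm(A)=(\sqrt{\hat p}\pm\sigma)_+^2$. Okamoto's inequality [22] states that
$$\mathbb P\{|\sqrt{\hat p}-\sqrt{P(A)}|>\sigma\}\le2e^{-T\sigma^2}.$$
Our algorithms make at most $nm$ measurements. Hence, on an event $\mathcal G$ of probability at least $1-\delta/2$, all of them satisfy
$$\sqrt{P}-2\sigma\le\sqrt{P^-}\le\sqrt P\le\sqrt{P^+}\le\sqrt P+2\sigma.\tag{1}$$

**Parameters.** In Algorithm 1 we take $m=1$. Let $D$ be a sufficiently large constant integer multiple of $L$, and put
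$$C_*=2N^d(2+4\cdot3^d),\qquad R=4C_*(64\Gamma)^dLD,\qquad \rho=4dR,$$
$$I=D^2+1,\qquad Z=\lceil d(D+\log_2\rho)\rceil,\qquad \Lambda_0=2L(128\Gamma\rho)^d.$$

Given the state $(s,B)$, let $o$ be the center of $B$, and put $A_0=B-o$ and $Q=\rho B$. For a box $A=\Phi U$ centered at the origin, write $A^\Pi=\Phi\Pi U$. A box $B'$ *passes at level $u$* if $3B'\subset Q$ and $P^+(q)\ge u|q|$ for every corner cell $q$ of $B'$.

**Procedure FIT$(y,u,\varepsilon)$**

1. Set $A\leftarrow A_0$ and $u'\leftarrow u$.
2. For $j=0,\dots,D$, put $y_j=y+2^{-j}(o-y)$ and do the following.
   - While $y_j+A^\Pi$ passes at level $u'$ for some $\Pi\in\mathcal P$, set $A\leftarrow A^\Pi$ and $u'\leftarrow u'-\varepsilon/Z$.
   - Set $A\leftarrow A/2$.
3. Return $A$.

**Procedure ZOOM$(S,\tau)$**, for a convex window $S$

1. Set $Y\leftarrow[0,1]^d$ and perform steps 2 and 3 at most $D$ times.
2. Split $Y$ into $N^d$ cells. Mark a cell $q$ if $P^-(q\cap S)\ge s|q\cap S|+\tau$. If no cell is marked, stop.
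3. In case (a) of Lemma 3(5), return the cell given there. In case (b), replace $Y$ by the box of half its volume given there.

**Algorithm 1: Online estimation of the mode**

1. Set $s\leftarrow0$ and $B\leftarrow[0,1]^d$. Perform $RL$ rounds, each consisting of steps 2 and 3.
2. For every $\tau\in\{2^{-1},\dots,2^{-D}\}$, $0\le r\le L$, $0\le i<I$ and $1\le j\le D$, put
$$v=2^{-r}|Q|,\qquad\eta=\tau/v,\qquad\varepsilon=\eta/(2I),\qquad u_i=s-i\varepsilon.$$
Run the following trial $2^r\Lambda_0$ times, with budget $T_r$ for each measurement.
   - Draw an anchor $x$ uniformly from the centers of the $2^{dD}$ congruent cells of $Q$.
   - Compute $A'=\mathrm{FIT}(x+2^{-j}(o-x),u_i,\varepsilon)$ and $A''=\mathrm{FIT}(x,u_i-\eta,\varepsilon)$.
   - Run $\mathrm{ZOOM}(x+(A'\cap A''),\tau)$.
3. If any box was returned, take one, $B'$, with the largest $\tau$. Set $s\leftarrow s+\tau/|B'|$ and $B\leftarrow B'$.
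4. Output the center $\hat x$ of $B$.

Each enlargement in FIT doubles $|A|$, each halving divides it by $2^d$, and $|A|\le\rho^d|A_0|$ throughout. So FIT makes at most $Z$ enlargements, and a trial makes at most $CL$ measurements.

Let $\Lambda_1=CL^{2d+10}$ bound the product of this number, $\Lambda_0$, and the number of tuples (round, $\tau,r,i,j$). We take $T_r=\lfloor n/(2^r\Lambda_1)\rfloor$ and skip $r$ if $T_r=0$. Then at most $n$ samples are read.

Every box arises from $O(L)$ maps taken from a fixed finite rational family, together with translations and scalings of $O(L)$ bits. The level $s$ is a multiple of $2^{-D}$. Only the current trial and the best box of the round are kept. Hence Algorithm 1 uses $O(L)$ bits and, amortized, $O(1)$ arithmetic operations per sample.

## IV. Convergence Analysis

### A. Logarithmic Memory

Fix a state $(s,B)$ with $B\subset K_s$. For real $u$, let $\tilde K_u=\{x\in Q:f(x)\ge u\}$. This set is convex, and it equals $Q$ when $u\le0$. Let $M_u(y)$ be its Macbeath region at $y$. Note that $M_u(y)\subset Q_0:=\rho A_0$, and that $M_u(y)$ grows as $u$ decreases.

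The first proposition shows that FIT approximates these regions.

**Proposition 1.** Let $u\le s$ and $0<\beta\le|B|$. Suppose that
$$|M_u(y)|\ge\beta,\qquad 2^{1-D}(o-y)\in M_u(y),\qquad \sigma^2s\le c\beta(\varepsilon/Z)^2,$$
with $c$ small enough. On $\mathcal G$, the output $A$ of FIT$(y,u,\varepsilon)$ satisfies
$$M_u(y)/(4\Gamma)\subset A\subset M_{u-\varepsilon}(y).$$

*Proof.* We always have $u-\varepsilon\le u'\le u$. We show that $A\subset M_{u'}(y_j)$ and $|A|\ge\beta/(4\Gamma)^d$ throughout the while loop at stage $j$. Both hold initially, because $B\subset\tilde K_u$.

Suppose a box passes at level $u'$. By (1), the average of $f$ over each corner cell $q$ is at least $u'-4\sigma\sqrt{s/|q|}\ge u'-\varepsilon/Z$. By Lemma 3(3), the box lies in $\tilde K_{u'-\varepsilon/Z}$. So enlargements preserve both properties.

When the loop ends, $M_{u'}(y_j)\subset\Gamma A$. Otherwise Lemma 3(4) would give $y_j+3A^\Pi\subset\tilde K_{u'}$ for some $\Pi$, and $y_j+A^\Pi$ would have passed. For $j\ge1$, Lemma 2(1) gives $M_u(y_j)\supset\frac12M_u(y)$, so $|A|\ge\beta/(2\Gamma)^d$. For $j=0$, we have $|A|\ge|A_0|\ge\beta$. Since $y_{j+1}$ is the midpoint of $y_j$ and $y\in\tilde K_u$, both properties hold at $y_{j+1}$ after halving.

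Finally, $y_D-y\in\frac12M_u(y)$. By Lemma 2(2), just before the last halving we have $\frac12M_u(y)\subset\Gamma A$ and $A\subset\frac32M_{u-\varepsilon}(y)$. ∎

The next proposition shows that ZOOM never certifies a wrong level, and that it succeeds in a good window.

**Proposition 2.** On $\mathcal G$, any box $B'$ returned by ZOOM$(S,\tau)$ lies in $S\cap K_{s+\tau/|B'|}$. Moreover, with $\nu=\int_S(f-s)_+$, a box is returned if
$$\int_S(s-f)_+\le4\cdot3^d\tau,\qquad \sigma^2(s|S|+\tau)\le\frac{\tau^2}{64},\qquad \nu\ge C_*D\tau,\qquad \nu>2^{1-D}F.$$

*Proof.* A marked cell $q$ has $P(q\cap S)\ge s|q\cap S|+\tau$. It therefore meets the convex set $S\cap K_{s+\tau/|q|}$, and Lemma 3(5a) gives the first claim.

By (1) and the bound on $\sigma$, an unmarked cell has $P(q\cap S)\le s|q\cap S|+2\tau$. Hence $\int_{q\cap S}(f-s)_+\le(2+4\cdot3^d)\tau$. The unmarked cells of all $D$ steps thus carry at most $\nu/2$ of the excess. So some cell is marked at each step, and $Y$ always carries at least $\nu/2$. After $D$ halvings it could carry at most $2^{-D}F<\nu/2$. Hence case (a) occurs. ∎

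The central step is to show that a good window is found within the budget.

**Proposition 3.** Let $\Lambda=CL^{6d+21}$ with $C$ large enough. Suppose a round starts from a state with
$$B\subset K_s,\qquad V(s)\le R|B|,\qquad nJ_1(s)>\Lambda.$$
Then, with conditional probability at least $1-e^{-2L}$, its anchors are such that on $\mathcal G$ it returns a box with $\tau\ge E(s)/R$.

*Proof.* Write $E=E(s)$. Lemma 1(3) gives $E\ge1/n$, and Lemma 3(2) gives $K_s\subset\frac12Q$.

*Step 1: choice of $\tau$.* By Lemma 1(4), there is $a\in(0,F]$ with $aV(s+a)\ge E/(2L)$. By Lemma 2(3), the Macbeath region $G$ of $K_{s+a}$ at some point $z$ has $|G|\ge2^{-d}V(s+a)$. Thus $G\subset M_u(z)$ for all $u\le s$.

Put $\nu_0=E/(2L(64\Gamma)^d)$, and let $\tau$ be the largest power of two not exceeding $\nu_0/(C_*D)$. Then $E/R\le\tau\le E$. We also have $|G|\ge c/(nLF)$ and $|Q|\le\rho^d$. Since $D$ is a large multiple of $L$, these bounds and Lemma 3(1) give
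$$\tau\ge2^{-D},\qquad\nu_0>2^{1-D}F,\qquad 2^d|Q|\le2^D|G|,\qquad 2^{-D}Q_0\subset G/(64\Gamma).\tag{2}$$

*Step 2: choice of $r$.* Let $r\ge0$ be the least integer for which $v=2^{-r}|Q|$ and $\eta=\tau/v$ satisfy
$$|M_{s-\eta}(z)|\ge2^{-d}v.\tag{3}$$
Condition (3) holds as soon as $\eta\ge s$, because then $\tilde K_{s-\eta}=Q$ and $z\in\frac12Q$. By minimality,
$$r=0,\qquad\text{or}\qquad \eta<2s\ \text{ and }\ |M_{s-\eta/2}(z)|\le v.\tag{4}$$
In either case,
$$2^r(sv+\tau)\le3s|Q|+\tau\le3\rho^dP(K_s).$$
Therefore $2^r\le2^r(sv+\tau)/\tau^2\le3\rho^dR^2n/\Lambda$. It follows that $r\le L$ and $T_r\ge n/(2^{r+1}\Lambda_1)$, and hence
$$\sigma^2(sv+\tau)\le\frac{6L\Lambda_1\rho^dR^2}{\Lambda}\,\tau^2\le\frac{c\,\tau^2}{(8\rho)^d(2IZ)^2}.\tag{5}$$
Here $c$ can be made as small as needed by increasing the constant in $\Lambda$.

*Step 3: choice of $i$ and $j$.* Put $z_j=z+2^{-j}(o-z)$. For $0\le i\le I$ and $1\le j\le D$, let
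$$W_{i,j}=M_{u_i}(z_j)\cap M_{u_i-\eta}(z).$$
These sets increase with $i$, and $G/2\subset W_{i,j}\subset Q_0$ by Lemma 2(1). By (2), for each $j$ at most $D$ indices $i$ have $|W_{i+1,j}|>2|W_{i,j}|$. As $I>D^2$, we can fix $i<I$ with
$$|W_{i+1,j}|\le2|W_{i,j}|\quad\text{for all }j.$$

Three facts describe the dependence on $j$.

- We have $M_{u_i}(z_1)\supset A_0/2=Q_0/(2\rho)$. Hence $W_{i,1}\supset M_{s-\eta}(z)/(2\rho)$, and $|W_{i,1}|\ge v/(4\rho)^d$ by (3).
- Since $z_{j+1}$ is the midpoint of $z_j$ and $z$, we have $W_{i,j+1}\supset W_{i,j}/2$.
- We have $|W_{i,D}|\le2^dv$. This is clear if $r=0$. Otherwise, (2) and Lemma 2(2) give $M_{u_i}(z_D)\subset\frac32M_{s-\eta/2}(z)$, and (4) applies.

Let $j$ be the first index with $|W_{i,j}|\le2^dv$, and put $W=W_{i,j}$. Then
$$|W|\ge v/(4\rho)^d,\qquad |W_{i+1,j}|\le2^{d+1}v.\tag{6}$$

*Step 4: a good anchor.* Call $x$ good if $x-z\in W/(16\Gamma)$. By (2), every anchor cell that meets $z+W/(32\Gamma)\subset Q$ has a good center. By (6), an anchor is therefore good with probability at least $2^{-r}(128\Gamma\rho)^{-d}$. Except with probability $e^{-2L}$, one of the trials with parameters $(\tau,r,i,j)$ has a good anchor. Consider that trial.

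The point $x+2^{-j}(o-x)$ differs from $z_j$ by an element of $W/2$, and so does $x$ from $z$. By Lemma 2(2), these displacements change the Macbeath regions that define $W_{i,j}$ and $W_{i+1,j}$ by factors between $\frac12$ and $\frac32$. In particular, the regions targeted by both calls to FIT contain $W/2\supset G/4$.

By (2), (5) and (6), Proposition 1 applies to both calls with $\beta=v/(8\rho)^d$. It gives
$$W/(8\Gamma)\subset A'\cap A''\subset\tfrac32W_{i+1,j},\qquad x+A''\subset\tilde K_{s-2\eta}.$$
So the window $S=x+(A'\cap A'')$ has $|S|\le2\cdot3^dv$ and
$$\int_S(s-f)_+\le2\eta|S|\le4\cdot3^d\tau.$$
Also $S\supset z+W/(16\Gamma)\supset z+G/(32\Gamma)$, and $f\ge s+a$ on the last set. Hence $\int_S(f-s)_+\ge\nu_0\ge C_*D\tau$. By (2), (5) and Proposition 2, ZOOM returns a box. ∎

**Theorem 2.** Algorithm 1 makes one pass and uses $O(\log(4nF/\delta))$ bits. For every $f\in\mathcal U$, with probability at least $1-\delta$, there is a level $s$ such that
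$$f(\hat x)\ge s\qquad\text{and}\qquad nE(s)^2\le\Lambda P(K_s).$$
In particular, $\ell_f(\hat x)\le\omega(n/\Lambda,1)$.

*Proof.* If $n\le\Lambda$, take $s=0$. Otherwise $RL\le n$, so the exceptional events of Proposition 3 have total probability at most $ne^{-2L}\le\delta/2$. Work on $\mathcal G$ and outside these events.

By Proposition 2, $B\subset K_s$ at all times, and $s$ never decreases. It is enough to show that some visited level has $nJ_1(s)\le\Lambda$. Suppose that none does.

Initially $V(s)\le R|B|$. If this holds at the start of a round, Proposition 3 shows that the new state $(s',B')$ has $(s'-s)|B'|\ge E(s)/R$. Since
$$(s'-s)|B'|\le(s'-s)V(s')\le E(s)-E(s'),$$
we obtain both $V(s')\le R|B'|$ and $E(s')\le(1-1/R)E(s)$. After $RL$ rounds, $nJ_1(s)\le nE(s)\le ne^{-L}<1$, a contradiction. ∎

**Remark 1.** The proof uses only $\int f\le1$. For a density on $\mathbb R^d$, we may ignore samples outside a large cube that contains the mode, and rescale. The size of that cube enters the overhead only through $\log F$.

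**Remark 2.** Run Algorithm 1 on blocks of lengths $n=2,4,8,\dots$ with $F=n$ and $\delta=1/n$. By the Borel–Cantelli lemma, the level reached tends almost surely to the essential supremum of $f$. Whenever the level sets shrink to a point, the estimates converge to the mode itself, without smoothing or regularization bias.

### B. Larger Memory

For round densities, cubes can serve as windows, and $m$ of them can be examined at once.

**Algorithm 2.** Start as in Algorithm 1 and perform $CL^3$ rounds. In each round, consider all $\tau$ and all $h\le h'$ in $\{1,2^{-1},\dots,2^{-D}\}$. Tile $o+[-h',h']^d$ by $\chi=(2h'/h)^d$ cubes $S$ of side $h$. Run ZOOM$(S,\tau)$ on these cubes, $m$ at a time on the same samples, with budget $\lfloor n/(CL^7\lceil\chi/m\rceil)\rfloor$. Skip zero budgets. At the end of the round, move to the returned box $B'$ with the highest level $s+\tau/|B'|$, if there is one. Output the center of the final box.

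**Theorem 3.** Algorithm 2 makes one pass over at most $n$ samples and uses $O(mL)$ bits. For every $\kappa$-round $f\in\mathcal U$, with probability at least $1-\delta$,
$$\ell_f(\hat x)\le\omega\big(n/(CL^{12}),\,m\big).$$

*Proof.* The resource bounds follow by counting as in Section III. Work on $\mathcal G$. It is enough to show that fewer than $CL^3$ consecutive rounds can start with $nJ_m(s)>CL^{12}$. Consider such a round, and write $V=V(s)$ and $J=J_m(s)$.

*Choice of a layer.* For $a>0$, let
$$g(a)=\phi\big(aV(s+a),\ s\max\{V(s+a),V/m\}\big).$$
Choose $A$ with $v=|A|\ge V/m$ and $e=P(A)-sv>0$ such that $\phi(e,sv)\ge J/2$. Then
$$1/n\le e\le\int_0^F\min\{V(s+a),v\}\,da.$$
By Lemma 1(4), some $a$ has $a\min\{V(s+a),v\}\ge e/(2L)$. Whether $V(s+a)\le v$ or not,
$$g(a)\ge\phi(a\min\{V(s+a),v\},sv)\ge J/(8L^2).$$

Now fix $a$ with $g(a)\ge\frac12\sup g$, and put $w=V(s+a)$ and $p=aw$. Then $p\ge g(a)\ge J/(16L^2)\ge1/n$. Moreover
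$$V(s+16a)<V/2,\tag{7}$$
since otherwise $g(16a)\ge8g(a)$.

*A successful window.* Let $h'$ be the least power of two that is at least $\operatorname{diam}_\infty K_s$. Then $K_s\subset o+[-h',h']^d$ and $h'^d\le CV$. By roundness and Lemma 3(1), $K_{s+a}$ contains a grid cube $S_0$ with $|S_0|\ge cw$. Let $\tau$ be the largest power of two not exceeding $a|S_0|/(C_*D)$. Since $p\ge1/n$, both $\tau$ and the side of $S_0$ are at least $2^{-D}$, and $a|S_0|>2^{1-D}F$.

Let $S$ be the largest grid cube of side at most $h'$ that contains $S_0$ and has $s|S|\le\tau$. If there is none, let $S=S_0$. In both cases $\int_S(s-f)_+\le\tau$ and $s|S|\le sw+\tau$. Also, either $\chi=2^d$ or $s|S|>2^{-d}\tau$, so $\chi(s|S|+\tau)\le C(sV+\tau)$. Hence
$$\lceil\chi/m\rceil(s|S|+\tau)\le C(sw+sV/m+p)\le\frac{Cp^2}{g(a)}\le\frac{CL^4\tau^2}{J}.$$
The budget is therefore large enough for Proposition 2. The level rises by at least $\tau/|S|$, which is at least $2^{-D}$ and at least $\min\{s,ca/L\}$.

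*Number of rounds.* Since $s\le F$, at most $CL$ rounds raise the level by $s$ or more. Given a visited level $s_0$, let $s^*=\sup\{u:V(u)\ge V(s_0)/2\}$. While $s_0\le s\le s^*$, (7) gives $16a\ge s^*-s$. So each remaining round multiplies $s^*-s$ by at most $1-c/L$.

Within $CL^2$ rounds the level passes $s^*$, and $V$ has halved. As $V\ge E(s)/F\ge1/(nF)$ in the rounds considered, this can happen at most $L$ times. ∎

### C. Lower Bound

Fix $f\in\mathcal U$ and $s>0$ with $V:=V(s)>0$. Write $K=K_s$, let $o$ now denote its centroid, and put $K'=(K+o)/2$. For $\theta\in K'$ and $u>s$, define
$$\lambda_u=(V(u)/V)^{1/d},\qquad K_u^\theta=\theta+\lambda_u(K-\theta),\qquad f_\theta=\min(f,s)+\int_s^F\mathbf 1_{K_u^\theta}\,du.$$
The sets $K_u^\theta$ are nested convex subsets of $K$, and the profile is left continuous. So $f_\theta$ belongs to $\mathcal U$, has the same profile as $f$, and has a mode at $\theta$. It agrees with $f$ below level $s$, and it is $\kappa$-round if $f$ is.

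**Theorem 4.** Suppose that either

- (i) $\hat x$ is computed in $k$ passes with $m\ge\log_2(2kn)$ bits, and $n(k+\ln m)J_m(s)\le c$; or
- (ii) $\hat x$ is any estimator, and $nH(s)\le c$.

If $c$ is small enough, then for some $\theta\in K'$,
$$\mathbb P_{f_\theta}\{\ell_{f_\theta}(\hat x)\ge cV(s)\}\ge1/3.$$

*Proof. Step 1: a small loss reveals $\theta$.* Let $\Psi$ be the distribution function of the first coordinate of a uniform point of $K'$. Let $w'$ be the width of $K'$ in that coordinate. The two cones over any section of $K'$ show that $\Psi$ is $(d/w')$-Lipschitz. Split $[0,1]$ into $10^6$ equal intervals, and let the *label* of $x$ be the index of the interval containing $\Psi(x_1)$.

Put $\gamma=10^{-6}/(2d)$. If $\ell_{f_\theta}(x)<\gamma^dV$, then $x\in\theta+\gamma(K-\theta)$, so $|x_1-\theta_1|\le2\gamma w'$. The labels of $x$ and $\theta$ then differ by at most one, and we say that $x$ is *near* $\theta$. Assume for a contradiction that, for every $\theta$, the output is near $\theta$ with probability at least $2/3$.

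*Step 2: wide layers carry little information.* In case (i), write $J=J_m(s)$. Call $u>s$ *wide* if $V(u)\ge V/m$, and *narrow* otherwise. Write
$$f_\theta=\min(f,s)+g_\theta+p\psi_\theta.$$
Here $g_\theta$ is the integral over wide levels, $p$ is the total mass of the narrow levels, and $\psi_\theta$ is a probability density.

Let $\xi(a)=a^2/(s+a)$. When $s+a$ is wide, the choice $A=K_{s+a}$ gives $V(s+a)\xi(a)\le J$, and hence $\xi(a)\le mJ/V$. Therefore
$$\int\frac{g_\theta^2}{s+g_\theta}=\int_{s+a\text{ wide}}V(s+a)\,d\xi(a)\le\int_0^{mJ/V}\min\{V,J/\xi\}\,d\xi=J(1+\ln m).\tag{8}$$

Put $b=\min(f,s)+g_o$ and $f'_\theta=b+p\psi_\theta$. For $y\ge s$ we have $(\sqrt{y+g}-\sqrt y)^2\le g^2/(s+g)$. Hence $\int(\sqrt{f_\theta}-\sqrt{f'_\theta})^2$ is at most twice the quantity in (8). The laws of $n$ samples from $f_\theta$ and $f'_\theta$ thus differ in total variation by at most $\sqrt{2nJ(1+\ln m)}\le1/12$.

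In case (ii), treat every level as wide. The left side of (8) is then $H(s)$, and $f'_\theta$ does not depend on $\theta$. A single output law would be near every $\theta$ with probability at least $1/2$, which is impossible. This proves (ii).

In case (i), take a subset of $K$ of volume $V/m$ that contains all narrow level sets of $f$. It gives $\phi(p,sV/m)\le J$. Put $q_0=4^{-d}sV$. If $p\ge q_0/m$, then $np\le CnJ\le1/12$. Replacing $\psi_\theta$ by $\psi_o$ then gives the same contradiction as in (ii), and so does $p=0$. We may thus assume that
$$0<p<q_0/m,\qquad\text{and hence}\qquad mp^2\le CJq_0.\tag{9}$$

*Step 3: simulation from a needle stream.* The density $\psi_\theta$ is that of $(1-\lambda)\theta+\lambda Y$. Here $Y$ is uniform on $K$, and $\lambda\in(0,1]$ is independent with a law that does not depend on $\theta$.

Let $\bar\psi$ be the average of $\psi_\theta$ over $\theta\in K'$. It is supported on $K$. Condition on $(\lambda,\theta)$ when $\lambda\ge1/2$, and on $(\lambda,Y)$ otherwise. This shows that $\bar\psi\le4^d/V$, so $b-q_0\bar\psi\ge0$.

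Partition $K'$ into $N_0$ pieces of equal volume. Using a fine grid, we can arrange that all but a fraction $o(1)$ of the pieces have diameter $o(1)$ as $N_0\to\infty$. Given a needle stream with $\pi=p/(p+q_0)\le1/2$, generate each sample as follows.

- With probability $1-p-q_0$, draw from the density proportional to $b-q_0\bar\psi$.
- Otherwise read the next symbol, draw $\Theta$ uniformly from the piece it names, and draw from $\psi_\Theta$.

Under $\mathcal D_0$, the samples are independent with density $b+p\bar\psi$. Under $\mathcal D_1$, given $\alpha$, they are independent, and their density is the average of $f'_\Theta$ over piece $\alpha$.

Let $\theta$ be uniform in piece $\alpha$, so that it is uniform on $K'$. Translations are continuous in $L^1$, so $\theta\mapsto\psi_\theta$ is uniformly continuous in $L^1$ by dominated convergence. Take $N_0$ large. Then, outside a set of $(\alpha,\theta)$ of probability $10^{-4}$, the law of $n$ simulated samples is within $1/12$ of their law under $f'_\theta$. On these samples the output is near $\theta$ with probability at least $1/2$.

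*Step 4: the test.* Call a label *rare* if the algorithm outputs it with probability below $1/12$ under $\mathcal D_0$. At most 12 labels are not rare. So, except with probability $36\cdot10^{-6}$, all labels near $\theta$ are rare. Outside these exceptional events, some rare label has conditional probability at least $1/6$ under $\mathcal D_1$.

Run $t$ independent copies of the algorithm on consecutive blocks of $n$ simulated samples. Declare $\mathcal D_1$ if some rare label occurs at least $t/8$ times. For a large absolute constant $t$, Hoeffding's inequality shows that the two error probabilities sum to at most $10^{-3}$.

Cut the needle stream at $n_0=\lfloor10^4tn(p+q_0)\rfloor$ symbols, and take $N_0\ge100n_0$. By Markov's inequality, this adds at most $10^{-4}$ to each error probability. By averaging, we can fix all auxiliary randomness without increasing their sum. The simulated samples are then the same in every pass.

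We now have a $k$-pass test that stores $t$ states and a clock, which is at most $Cm$ bits. Theorem 1 and (9) give
$$c_0\le Ckm\pi^2n_0\le Ckn\,mp^2/q_0\le CknJ.$$
This is impossible when $c$ is small. ∎

### D. The Optimal Loss

For a profile $V$, let $\mathcal L(n,m,k)$ be the infimum of the numbers $t$ for which some $k$-pass algorithm with $m$ bits has
$$\mathbb P_f\{\ell_f(\hat x)\le t\}>2/3\quad\text{for all }f\in\mathcal U\text{ with profile }V.$$
The algorithm may depend on $V$. Define $\mathcal L_\kappa$ in the same way for $\kappa$-round densities. We can now state the main result.

**Theorem 5.** Take $\delta=1/4$ and $\Lambda=CL^{6d+21}$. For every profile, every $n,k\ge1$ and every $m\ge CL+\log_2k$,
$$c\,\omega(\Lambda kmn,1)\le\mathcal L(n,m,k)\le\omega(n/\Lambda,1),$$
$$c\,\omega(\Lambda kn,m)\le\mathcal L_\kappa(n,m,k)\le\omega(n/\Lambda,m).$$
The upper bounds are attained in one pass by algorithms that do not know the profile.

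*Proof.* For the upper bounds, use Theorem 2, and Theorem 3 with $\lfloor m/(CL)\rfloor$ parallel windows together with Lemma 1(2). For the lower bounds, apply Theorem 4(i) at a level whose volume is at least half the supremum defining $\omega$. This level is positive because $J_m(0)=1$. In the first line, also use $J_m\le mJ_1$. ∎

By Theorem 4(ii), no offline estimator can guarantee a loss below $c\,\omega_{\rm off}(Cn)$ over the densities with a given profile. The next result compares this limit with the guarantee of Algorithm 1.

**Corollary 1.** For every $f\in\mathcal U$,
$$\omega(n^2,1)\le\omega_{\rm off}(n).$$
If $f$ is log-concave, then
$$\omega(2^{d+1}n,1)\le\omega_{\rm off}(n).$$

*Proof.* The first claim follows from $H^2\le E^2\le J_1$. For the second, it is enough to show that $H\le2^{d+1}J_1$ for $0<s<\sup f$. Write $\sup f=se^t$. By log-concavity, $f\ge\sqrt{sf(y)}$ on $(K_s+y)/2$. Letting $f(y)$ tend to $\sup f$ gives $E\ge2^{-d}sV(s)(e^{t/2}-1)$. Hence
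$$J_1=E\cdot\frac{E}{sV(s)+E}\ge2^{-d}(1-e^{-t/2})E\ge2^{-d-1}(1-e^{-t})E\ge2^{-d-1}H.\qquad∎$$

## V. Examples

We evaluate the bounds on three families. The entries of Table I are derived below and omit logarithmic factors. They are not simulation results.

| Family | Quantity | Stored samples | Logarithmic memory |
|---|---|---|---|
| Peak of order $\beta$ | Distance to the mode | $n^{-1/(2\beta+d)}$ | $n^{-1/(2\beta+d)}$ |
| Narrow peak of mass $p$ on a flat background | Samples needed to hit the peak | $1/p$ | $1/p^2$ |
| Lipschitz unimodal densities | $\max f-f(\hat x)$ | $n^{-1/(d+2)}$ | $n^{-1/(2d+2)}$ |

*Table I: Offline and online performance.*

**Peaks of order $\beta$.** Suppose $f(\theta)-f(x)\asymp\|x-\theta\|^\beta$ for $x$ in the cube near the mode $\theta$. At $s=f(\theta)-t$ with $t$ small, we have $V(s)\asymp t^{d/\beta}$ and $J_1(s)\asymp t^{2+d/\beta}$. Theorem 2 gives
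$$\|\hat x-\theta\|=O\big((\Lambda/n)^{1/(2\beta+d)}\big),$$
which is the offline rate of [8] up to logarithms. The mode may lie on the boundary, so the exponential density, which is outside the assumptions of [1], is covered with $\beta=1$.

**A peak on a flat background.** Let $f$ put mass $1-p$ uniformly on $[0,1]^d$, and mass $p\le c$ uniformly on a cube of volume at most $p$. For $s\le1-p$, we have $V(s)=1$ and
$$J_m(s)\ge J_m(1-p)\asymp\frac{p^2}{p+1/m}.$$
By Theorems 3 and 4, hitting the small cube in one pass with $m\ge CL$ bits takes $1/p+1/(mp^2)$ samples, up to logarithms. So the square in Corollary 1 cannot be improved.

**Lipschitz densities.** Consider unimodal densities that are $2$-Lipschitz on the cube in the supremum norm. At $s=\max f-t$, we have $E(s)\ge ct^{d+1}$. Theorem 2 gives
$$\max f-f(\hat x)\le C(\Lambda/n)^{1/(2d+2)}.$$

For the converse, take $f=s+(t-\|x-o\|_\infty)_+$ on the cube, where $o$ is its center, $t$ is small and $s$ normalizes $f$. Then $J_m(s)\le Cmt^{2d+2}$. The densities of Theorem 4 are $f_\theta=s+(t-\mu_\theta/2)_+$, where
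$$\mu_\theta(x)=\min\{\lambda\ge0:x\in\theta+\lambda([0,1]^d-\theta)\}.$$
Since $\theta\in[\frac14,\frac34]^d$, they are $2$-Lipschitz. For small $t$, a loss of at least $c$ forces $f_\theta(\hat x)\le s$.

Hence every $k$-pass algorithm with $m\ge\log_2(2kn)$ bits has, for some density in the class,
$$\max f-f(\hat x)\ge c\,\big(nm(k+\ln m)\big)^{-1/(2d+2)}$$
with probability at least $1/3$. With stored samples, the highest bin of a histogram of width $(\log n/n)^{1/(d+2)}$ has an error of the order of that width.

## VI. Conclusions and Future Work

We have shown that the excess mass governs mode estimation with small memory. One algorithm climbs any bounded unimodal density until $nE(s)^2$ falls to $P(K_s)$, up to a polylogarithmic factor, and no algorithm with comparable resources localizes the mode further. The gap to offline estimation ranges from polylogarithmic to quadratic in the sample size.

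Two questions remain. The constants and the power of the logarithm in Algorithm 1 grow quickly with $d$, so a practical version with the same guarantee is desirable. Also, for $d\ge2$ and elongated level sets, our bounds match only when the memory is polylogarithmic. The tradeoff for larger memory is open in that case and may depend on the shapes of the level sets.
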